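# Radar Under Feedback: A Sharp Threshold for Reusing Random Features in Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Radar accelerates long-context decoding by scoring the $\sqrt t$ segments of a $t$-token context with $n$ positive random features and attending to the top $k$. The features are drawn once, and every selection influences later queries. We determine the cost of this feedback. For head dimension $d$, logits bounded by $B$, and $T$ steps of feedback, the number of features has a sharp threshold at

$$\log n=(1+o(1))\sqrt{B\,d\,\big(1-t^{-kT/d}\big)}.$$

Above the threshold, all scores stay accurate for every decoder. Below it, there is a fixed context and decoder for which Radar selects the $k$ segments with the *least* attention. Queries chosen in advance need only $t^{o(1)}$ features, whereas in high dimension any polynomial number of features is defeated by $O(\log t)$ steps of feedback. We also give a repair: with a little Gumbel noise in the selection, $\sqrt{kT}\,t^{o(1)}$ features suffice in every dimension.

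## 1 Introduction

Long-context decoding is dominated by the cost of reading the keys. Radar (Hao et al., 2025) reduces this cost by summarizing each segment of the context with the positive random features of Choromanski et al. (2021). It ranks the summaries against the query and computes exact attention on the best segments. Its analysis concerns one fixed query and gives a bound with no further dependence on the dimension once the logits are bounded.

During generation, however, the queries are not fixed. The random features decide which segments are read, those segments decide the next token, and that token decides the next query. The channel is narrow, since the model never sees the scores, only $k$ segment indices per step. Known attacks on sketches such as CountSketch need a number of queries polynomial in the sketch size, so one might expect Radar to survive for a long time.

In this paper, we ask how long a model can decode before it has learned enough about Radar's features to break the ranking. When $d\gg\log^2 n$, the answer is $(\log n)^2/(Bk\log t)$ steps, including the leading constant. The reason is that a single feature, once it is aligned with the query, outweighs all the others. We show that a fixed context can make the top-$k$ rule act as an asymptotically optimal vector quantizer of one feature. The threshold is then given by the distortion–rate function of a Gaussian vector.

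We further show that the weakness lies in the exact top-$k$ rule. A noisy rule lets the same index survive for almost $n^2/k$ steps.

## 2 Methodology

Section 2.1 formulates the problem, Section 2.2 describes the attack and the repair, and Section 2.3 states the results.

### 2.1 Background

**Segment scores.** We divide queries and keys by $d^{1/4}$, so that logits are inner products. All queries and keys have norm at most $R$, and $B=R^2$. The context consists of $t=c^2$ keys in segments $S_1,\dots,S_c$ of size $c$. Put

$$f_x(\omega)=\exp(\omega^\top x-\|x\|^2/2).$$

Radar draws $\Omega=(\omega_1,\dots,\omega_n)$ independently from $\mathcal N(0,I_d)$. The *mass* and the *score* of segment $l$ are

$$A_l(q)=\frac1c\sum_{x\in S_l}e^{q^\top x},\qquad \hat A_l(q)=\frac1{nc}\sum_{x\in S_l}\sum_{j=1}^n f_q(\omega_j)f_x(\omega_j).$$

Radar selects the $k$ segments of highest score. We will use

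$$f_qf_x=e^{q^\top x}f_{q+x},\qquad \mathbb E f_v=1,\qquad \mathbb E f_v^2=e^{\|v\|^2}.\tag{1}$$

**Epochs.** Radar rebuilds its summaries when the context length is a perfect square. Between rebuilds, new tokens wait in a buffer and the summaries are frozen. One such *epoch* has $2c+1$ steps.

Radar never redraws $\Omega$, although it could do so at each rebuild. We work within one epoch, with $\Omega$ independent of the context. Our attack therefore applies with or without redrawing, and our guarantees apply to each epoch of the version that redraws.

**Problem formulation.** A *decoder* issues queries $q_1,\dots,q_{T+1}$, where $1\le T\le 2c$. Each query may depend on the context, on the decoder's own randomness, and on the earlier selections. This covers any Transformer in which the head under study has its own $\Omega$.

A run is *$\varepsilon$-accurate* if $|\hat A_l(q_i)/A_l(q_i)-1|\le\varepsilon$ for all $i$ and $l$. In such a run, each segment selected by Radar has at least $(1-\varepsilon)/(1+\varepsilon)$ times the mass of each unselected one. We ask how large $n$ must be.

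### 2.2 The proposed attack and its repair

**Isolating one feature.** Fix a direction $u$, and let $\omega_*$ be the feature with the largest component along $u$. We build segments that are tiny perturbations of a common set of keys. The perturbations form a high-order finite difference along $u$. As a result, the *differences* between the scores of these segments are governed by $\omega_*$ alone.

**Reading it out.** We split the remaining coordinates into blocks and place a spherical codebook in each block. Each codeword gets its own segment. A second finite difference raises the score of the codeword nearest to $\omega_*$ and lowers the scores of the others in its block. One query then returns the nearest codeword in each of $k$ blocks.

**Using it.** The decoder adds up the returned codewords and puts the sum into its last query. Once $\omega_*^\top q$ exceeds $\log n$ by a constant factor, $\omega_*$ dominates every score. Radar then ranks keys by their agreement with $\omega_*$ instead of their agreement with the query.

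**Dithered selection.** The repair selects the $k$ largest values of $\log\hat A_l(q)+\tau G_l$, where the $G_l$ are fresh standard Gumbel variables. The features and summaries are unchanged.

### 2.3 Theoretical justifications

Define

$$J=kT\log t,\qquad D=d\,(1-e^{-J/d}).$$

The first $T$ selections carry at most $J/2$ nats. The quantity $D$ is the part of the variance of a standard Gaussian vector in $\mathbb R^d$ that $J/2$ nats can explain. It satisfies $\frac12\min(d,J)\le D\le\min(d,J)$.

Throughout, $B>0$ is fixed, $t\to\infty$, and $d,k,T,n$ may depend on $t$. Implicit constants depend only on the fixed parameters.

**Theorem 1 (Sharp threshold).** *Suppose $D/\log t\to\infty$.*

*(a) Fix $\varepsilon,\eta>0$. If $\log n\ge(1+\eta)\sqrt{BD}$, then for every context and decoder the run is $\varepsilon$-accurate with probability $1-O(1/t)$.*

*(b) Suppose also that $kD=t^{o(1)}$. Fix $\gamma\in(0,1)$ and $0<\theta<\sqrt{1-\gamma^2}$. If $n\to\infty$ and $\log n\le\theta\sqrt{BD}$, there are a context and a deterministic decoder, both independent of $\Omega$, with the following property. With probability $1-o(1)$, at some step up to $T+1$, Radar selects exactly the $k$ segments of smallest mass. These have mass $e^{-\gamma B}$, while at least $k$ other segments have mass $e^{\gamma B}$.*

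*Proof.* The lemmas are in Appendix A and the proof is in Appendix B. ∎

Since $\gamma$ can be arbitrarily small, the two parts meet at $\log n=\sqrt{BD}$. Only one query in the attack depends on earlier selections.

**Theorem 2 (Dithered selection).** *Fix $\varepsilon\in(0,1/2)$ and let $\tau=\varepsilon/(6\log t)$. There is a constant $C=C(B,\varepsilon)$ such that the following holds whenever*

$$n\ge\sqrt{kT}\,\exp\big(C\sqrt{\log t}\big).$$

*For every dimension, context and decoder, with probability $1-O(1/t)$, the dithered run is $\varepsilon$-accurate. Moreover, each selected segment has at least $e^{-\varepsilon}(1-\varepsilon)/(1+\varepsilon)$ times the mass of each unselected one.*

*Proof.* See Appendix C. ∎

## 3 In-depth analyses

**Polynomially many features.** Let $n=t^{A}$ for a constant $A>0$, and let $d\gg\log^2t$ and $k=t^{o(1)}$. Theorem 1 places the transition at

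$$kT=(1+o(1))\,\frac{A^2}{B}\log t.$$

If $k$ exceeds this value by a constant factor, the second query can already fail. By contrast, $\exp(O(\sqrt{\log t}))$ features suffice for an entire epoch of queries chosen in advance (Appendix B.1).

**A full epoch.** Let $T=2c$, $k=t^{o(1)}$ and $\log^2 t\ll d\le t^{o(1)}$. Then $D\sim d$, so exact top-$k$ selection needs $\exp((1+o(1))\sqrt{Bd})$ features. This depends on the dimension and is superpolynomial in $t$. Dithered selection needs only $t^{1/4+o(1)}$ features. Its amortized time per step, including rebuilds, is $t^{3/4+o(1)}$.

**A Transformer that fails.** For $k=1$, the attack can be carried out by a two-layer Transformer with absolute position embeddings and greedy decoding, with Radar in both layers. The vocabulary is $\{0,\dots,c\}$ and the prompt consists of zeros.

- In the first layer, all queries and keys are zero. The value of token $l$ is the codeword of segment $l$, or zero if there is none. Radar always reads the buffer, so this layer outputs a known multiple of the sum of the returned codewords.
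- A token-wise network maps that sum and the position to the next query.
- The second layer holds the keys of our context. Its values are $(1,l)$ on segment $l$ and zero on generated tokens. Its output therefore identifies the selected segment, whose index is emitted as the next token.

Each token-wise map is needed on only finitely many inputs, so a ReLU network can realize it. With teacher forcing and separate features for each head, this feedback is absent. Perplexity measured in that way cannot reveal it.

**Relation to the original guarantee.** Theorem 2 of Hao et al. asserts a failure probability exponentially small in $n$, which a union bound would extend to feedback. Its proof uses their Lemma 4, whose upper-tail bound does not hold for these features. If $q+x\neq0$, one feature with $\omega^\top(q+x)\ge2\log n$ inflates the estimate of $e^{q^\top x}$ by a factor of order at least $n$. This event has probability $\exp(-O(\log^2n))$. We do not use that theorem.

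**Scope.** Our results are asymptotic and worst-case, and we report no experiments. The attack exploits score differences of size $\exp(-\operatorname{polylog}(nt))$, so it assumes polylogarithmically many bits of precision. We do not claim that trained models behave in this way.

## 4 Related work

**Attention sketches.** Recent work bounds the feature dimension of nonnegative attention (Opazo, 2026), the space needed for streaming attention (Chen et al., 2026), and the size of attention coresets (Liberty et al., 2026). A summary that is accurate for all queries at once is immune to feedback. Our question concerns the random index that Radar uses.

**Adaptive attacks.** Hardt and Woodruff (2013) attack linear sketches with polynomially many queries, and Cohen and Stemmer (2026) study such attacks at the quadratic scale. The closest work is that of Cohen et al. (2022), who break CountSketch with a number of queries linear in its number of rows. Their attack also uses near-ties, sums the collected vectors, and makes only one adaptive query. Kapralov et al. (2024) find false negatives of Hamming LSH exponentially faster than random sampling. Our attack is polylogarithmic in the number of features and is optimal up to a factor $1+o(1)$ in $\log n$. To our knowledge, both the threshold and the construction that quantizes one feature are new.

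**Robustness from limited leakage.** Counting transcripts, as in Theorem 1(a), is the description-length argument of Dwork et al. (2015). Theorem 2 follows the method of Hassidim et al. (2020), who protect internal randomness with differential privacy. Cohen et al. (2022) use it inside a sketch, and Feng et al. (2025) use it for search. The link between Gumbel top-$k$ selection and the exponential mechanism is used by Durfee and Rogers (2019). The additional point here is that the unbounded features need not be clipped. The codebooks come from the classical random covering argument (Wyner, 1967).

## 5 Conclusion

We determined how many random features Radar needs when its selections feed back into its queries. The worst-case decoder can spend essentially all the information in those selections on a single feature, which gives the threshold $\log n\sim\sqrt{BD}$. Dithering the selection restores a dimension-free guarantee with polynomially many features. We leave open the optimal number of features for dithered selection, and the threshold when $B$ grows with $t$.

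## A Essential lemmas

**Lemma 3 (Caps).** *Let $b\ge2$, let $\xi$ be uniform on the unit sphere of $\mathbb R^b$, and let $0\le\rho<1$. Then*

$$\frac1{2b}(1-\rho^2)^{(b-1)/2}\le\Pr(\xi_1\ge\rho)\le(1-\rho^2)^{(b-1)/2}.$$

*Proof.* The cap has at least the area of its base disc. If $V_b$ is the volume of the unit ball, the sphere has area $bV_b\le2bV_{b-1}$. This gives the lower bound. The cap lies in a ball of radius $\sqrt{1-\rho^2}$, and surface area is monotone under inclusion of convex bodies. This gives the upper bound. ∎

**Lemma 4 (Codebooks).** *For $b\ge2$ and $0<\rho<1$, there is a set $\mathcal C$ of $O(b^3)(1-\rho^2)^{-b/2}$ unit vectors in $\mathbb R^b$, at pairwise distances at least $1/b$, such that*

$$\max_{w\in\mathcal C}w^\top z\ge(\rho-2/b)\|z\|\quad\text{for all }z.$$

*Proof.* Take a $1/b$-net of the sphere with at most $(3b)^b$ points. Draw just over $2b^2\log(3b)(1-\rho^2)^{-b/2}$ uniform unit vectors. By Lemma 3 and a union bound, with positive probability every net point has inner product at least $\rho$ with one of them. Keep a maximal $1/b$-separated subset of the drawn vectors. ∎

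**Lemma 5 (Gaps).** *Let $w_1,\dots,w_M$ be unit vectors with $w_i^\top w_j\le1-\kappa$ for $i\ne j$, where $\kappa>0$. Let $\omega$ be standard Gaussian and $h>0$. With probability at least $1-h\sqrt{2\log M}-h^2/2$, the largest of the numbers $\omega^\top w_i$ exceeds all the others by at least $h\kappa$.*

*Proof.* Let $C_i$ be the set on which $w_i$ is the unique maximizer. The sets $C_i+hw_i\subseteq C_i$ are disjoint, and the required gap holds on each of them. Their total Gaussian measure is

$$\sum_i\mathbb E\big[\mathbf 1_{C_i}e^{-h\omega^\top w_i-h^2/2}\big]\ge1-h\,\mathbb E\max_i\omega^\top w_i-h^2/2.$$

The expected maximum is at most $\sqrt{2\log M}$. ∎

**Lemma 6 (Truncation).** *If $\|v\|\le2R$ and $U>0$, then $1-e^{4B}/U\le\mathbb E\min(f_v,U)\le1$.*

*Proof.* Use $f_v-\min(f_v,U)\le f_v^2/U$ and (1). ∎

## B The proof of Theorem 1

Write $L=\log n$ and $\ell=\log(nt)$.

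### B.1 Accuracy above the threshold

By (1), it suffices to show that

$$\Big|\frac1n\sum_jf_{q_i+x}(\omega_j)-1\Big|\le\varepsilon\tag{2}$$

for every issued query $q_i$ and every key $x$.

Condition on the decoder's randomness. Each selection has at most $c^k$ outcomes. Hence all queries lie in a set $\mathcal Q$, independent of $\Omega$, of size at most $(T+1)e^{J/2}$.

With probability $1-O(1/t)$, for all $j$ and all keys $x$,

$$\|\omega_j\|\le\sqrt d+2\sqrt\ell,\qquad\omega_j^\top x\le2R\sqrt\ell.\tag{3}$$

Round each point of $\mathcal Q$ to a net of the ball of radius $R$ with spacing $1/\big(t(\sqrt d+2\sqrt\ell+2R)\big)$. Under (3), this changes each $f_{q+x}(\omega_j)$ by a factor $e^{\pm1/t}$ at most. The rounded set $\mathcal Q'$ satisfies

$$\log|\mathcal Q'|\le\min\big\{J/2+\log(T+1),\ O(d(\log d+\ell))\big\}=O(D^2\ell).$$

Put $\rho^2=1-\exp(-(J+6\ell)/(d-1))$. By Lemma 3, a given pair $(j,q)$ satisfies $\omega_j^\top q>\rho R\|\omega_j\|$ with probability at most $e^{-J/2-3\ell}$. With probability $1-O(1/t)$, this happens for no $j$ and no $q\in\mathcal Q'$. By concavity,

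$$d\rho^2\le\frac d{d-1}D+12\ell\le D+2+12\ell.$$

Combining this with (3), we find that every $f_{q+x}(\omega_j)$ with $q\in\mathcal Q'$ is at most

$$U=\exp\big(\sqrt{BD}+C_1\sqrt\ell\big),$$

where $C_1$ depends only on $B$.

For a fixed pair $(q,x)$, the variables $\min(f_{q+x}(\omega_j),U)$ are independent and lie in $[0,U]$. Their mean is $1-o(1)$ by Lemma 6. By the Chernoff bound, their average differs from $1$ by more than $\varepsilon/2$ with probability at most $2\exp(-\Omega(n/U))$.

The hypotheses give $\sqrt\ell=o(L)$ and $\log(D^2\ell)=o(L)$. Also,

$$\log(n/U)\ge\frac\eta{1+\eta}L-o(L).$$

Thus $n/U\gg D^2\ell$, and a union bound over the $t|\mathcal Q'|$ pairs proves (2). ∎

If the queries are chosen in advance, then $|\mathcal Q|\le T+1$. The same argument, with $J=D=0$ and without rounding, shows that $n\ge\exp(C\sqrt{\log t})$ suffices for a large enough constant $C$.

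### B.2 Failure below the threshold

**Blocks and codebooks.** Choose constants $K\ge2$ and $\eta>0$ with

$$(1+2\eta)\theta<(1-1/K)\sqrt{1-\gamma^2}.$$

Let $y$ be the point of $[1/K,K]$ nearest to $J/d$. Put

$$b=\Big\lfloor\frac{\log t}y\Big\rfloor,\qquad\rho^2=1-e^{-(1-1/K)y},\qquad N_0=\min\Big\{kT,\Big\lfloor\frac{d-1}{b+1}\Big\rfloor\Big\}.$$

Since $d/\log t\to\infty$, we have $N_0b=(1-o(1))\min(J/y,d)$. In each of the cases $y=J/d$, $y=K$ and $y=1/K$,

$$\min(J/y,d)\,(1-e^{-y})\ge(1-1/K)D.$$

Concavity gives $\rho^2\ge(1-1/K)(1-e^{-y})$. Therefore $N_0b\rho^2\ge(1-o(1))(1-1/K)^2D$.

Let $N$ be the least positive integer such that

$$\sqrt{1-\gamma^2}\,R\rho\sqrt{Nb}\ge(1+\eta)L.\tag{4}$$

For large $t$ we have $N\le N_0$ and $N=O(L^2)$. Put $G=\lceil N/k\rceil\le T$.

Choose orthonormal vectors $u,e_1,\dots,e_G$ and $N$ mutually orthogonal *blocks* of dimension $b$ in their orthogonal complement. This is possible because $1+G+Nb\le d$. Place a copy of the codebook of Lemma 4 in each block. Its size is

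$$M\le b^{O(1)}c^{1-1/K}.$$

Form $G$ *groups*, each with $k$ *slots*. Assign a block to every slot so that each block is used at least once.

**Finite differences.** Set

$$a=4\sqrt\ell,\qquad\Delta=\frac1{2b^2Na^2},\qquad m=\Big\lceil\frac{a^3}\Delta\Big\rceil,\qquad p=\Big\lceil\frac{a^2m}\Delta\Big\rceil,\qquad r=\frac1{pat}.$$

Both $m$ and $p$ are polynomial in $\ell$. Since $L\le\sqrt{BD}$, they are $t^{o(1)}$.

For $s\in\{m,p\}$, the binomial theorem gives

$$F_s(z):=\big(e^{r(z+a)}-1\big)^s=\sum_{\alpha=0}^s\lambda_{s,\alpha}\,e^{r\alpha z-(r\alpha)^2/2},\qquad|\lambda_{s,\alpha}|\le2^{s+1}.$$

Put $H(z)=F_p'(z)-zF_p(z)$. For $z,z'\in[-a/2,a/2]$, we have

$$(ra/2)^s\le F_s(z)\le(2ra)^s,\tag{5}$$

$$F_s(z')\le e^{-s\Delta/(2a)}F_s(z)\quad\text{if }z'\le z-\Delta,\tag{6}$$

$$\frac p{2a}F_p(z)\le H(z)\le\frac{5p}aF_p(z).\tag{7}$$

Inequality (5) holds because $ra$ is small. For (6), the function $(e^{rv}-1)/v$ is increasing, so $F_s(z')/F_s(z)\le\big((z'+a)/(z+a)\big)^s$. For (7), the ratio $F_p'(z)/F_p(z)$ lies between $p/(z+a)$ and $2p/(z+a)$, and $p\ge3a^2$.

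**The context.** Group $g$ has a *base segment*. For each slot $i$ of the group, each codeword $w'$ of that slot, and all integers $0\le\alpha\le p$ and $0\le\beta\le m$, it contains the key

$$x_{i,w',\alpha,\beta}=\tfrac R2e_g+r\alpha u+r\beta w'.$$

There are $kM(p+1)(m+1)\le c$ such keys. Pad the base segment with copies of $\frac R2e_g$.

Let $\delta=(2pt)^{-4p}$. For each slot $i$ and each of its codewords $w$, define the *probe segment* $(g,i,w)$ from the base segment by replacing

$$x_{i,w',\alpha,\beta}\quad\text{with}\quad x_{i,w',\alpha,\beta}-\delta\,\sigma_{w,w'}\,\lambda_{p,\alpha}\lambda_{m,\beta}\,u$$

for all $w',\alpha,\beta$. Here $\sigma_{w,w'}=1$ if $w'=w$, and $\sigma_{w,w'}=-1$ otherwise. The keys of the other slots are unchanged.

The context contains all $GkM$ probe segments and $k$ segments filled with $Ru$. The remaining segments are filled with $-Ru$. There are at least $k$ of these, since $GkM+2k\le c$ for large $t$.

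Every probe key has the form

$$\tfrac R2e_g+O\big(\tfrac1{at}\big)u+O\big(\tfrac1{at}\big)w',\tag{8}$$

so all keys have norm at most $R$.

**A likely event.** Put $z_j=\omega_j^\top u$, and let $*$ be the index maximizing $z_j$. In each block, call the codeword maximizing $\omega_*^\top w$ the *winner*. Let $\hat w$ be the sum of the $N$ winners divided by $\sqrt N$. This is a unit vector.

With probability $1-o(1)$, all of the following hold.

1. We have $|\omega_j^\top v|\le a/2$ for every $j$ and every $v$ that is $u$, some $e_g$, or a codeword.
2. We have $z_*\ge z_j+\Delta$ for all $j\ne *$. In every block, the winner's inner product with $\omega_*$ exceeds the others by at least $\Delta$.
3. We have $\frac1n\sum_jf_{q+x}(\omega_j)=1+O(n^{-1/4})$ for all $q=Re_g$ and all $x$ of the form $\frac R2e_{g'}$ or $\pm Ru$.
4. We have $z_*\ge1.4\sqrt L$. The numbers $|z_j|$ and $|\omega_j^\top e_g|$ are at most $2\sqrt L$ for all $j$ and $g$. So is $|\omega_j^\top\hat w|$ for all $j\ne *$.
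5. We have $\omega_*^\top\hat w\ge(1-o(1))\rho\sqrt{Nb}$.

Item 1 is a union bound over at most $nc$ Gaussian variables.

The index $*$ depends only on the components along $u$, so the block components of $\omega_*$ are standard Gaussian. For item 2, apply Lemma 5 to the standard basis of $\mathbb R^n$ with $h=\Delta$. Then apply it to each block with $\kappa=1/(2b^2)$ and $h=1/(Na^2)$. The total failure probability is $O(1/a)$.

Item 3 follows from (1) and Chebyshev's inequality, since there are $O(G^2)=O(L^4)$ pairs.

For item 4, recall that the maximum of $n$ standard Gaussians is $(1+o(1))\sqrt{2L}$ in probability. Conditionally on all the $z_j$ and on $\omega_*$, the variables $\omega_j^\top\hat w$ with $j\ne *$ are standard Gaussian. The upper bounds then follow from a union bound.

For item 5, Lemma 4 bounds $\omega_*^\top\hat w$ below by $(\rho-2/b)/\sqrt N$ times the sum of the $N$ block norms of $\omega_*$. These norms are independent, with mean at least $\sqrt{b-1}$ and variance at most $1$. Chebyshev's inequality gives the claim.

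Assume items 1–5 from now on.

**The probes return the winners.** At step $g\le G$, the decoder issues $q_g=Re_g$. By (8) and items 1 and 3, the segments of group $g$ have score $e^{B/2}+o(1)$, and all other segments have score $1+o(1)$. Radar therefore selects within group $g$.

We now expand the scores of that group in $\delta$. The derivative of $f_x(\omega)$ with respect to $x$ in direction $u$ is $(\omega^\top u-x^\top u)f_x(\omega)$. By orthogonality,

$$f_{x_{i,w',\alpha,\beta}}=f_{Re_g/2}\,f_{r\alpha u}\,f_{r\beta w'}.$$

Moreover,

$$-\sum_\alpha\lambda_{p,\alpha}(z-r\alpha)e^{r\alpha z-(r\alpha)^2/2}=H(z).$$

Summing over the shifted keys gives

$$nc\,\hat A_{(g,i,w)}(q_g)=Z_g+\delta\sum_jV_j\,H(z_j)\,h_w(\omega_j)+E_{i,w}.\tag{9}$$

Here $Z_g$ is $nc$ times the score of the base segment, $E_{i,w}$ is the Taylor remainder, and

$$V_j=f_{q_g}(\omega_j)f_{Re_g/2}(\omega_j),\qquad h_w(\omega)=F_m(\omega^\top w)-\sum_{w'\ne w}F_m(\omega^\top w').$$

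The last sum runs over the codewords of slot $i$. Item 1 gives $e^{-a^2}\le V_j\le e^{a^2}$ for large $t$.

We show that the term $j=*$ determines the sign of the correction to $Z_g$.

*The sign of that term.* By item 2 and (6), each losing codeword has an $F_m$-value at $\omega_*$ of at most $e^{-a^2/2}\le1/(4M)$ times that of the winner. Hence $h_w(\omega_*)$ is positive for the winner and negative for every other codeword. By (5), in both cases

$$|h_w(\omega_*)|\ge\tfrac12(ra/2)^m.$$

*The other features.* For every $j$, inequality (5) gives $|h_w(\omega_j)|\le M(2ra)^m$. For $j\ne *$, item 2, (6) and (7) give $H(z_j)\le10e^{-am/2}H(z_*)$. The total absolute value of the terms $j\ne *$, divided by that of the term $j=*$, is therefore at most

$$n\cdot e^{2a^2}\cdot10e^{-am/2}\cdot2M4^m=o(1).$$

Here we used $m\ge a^3$ and $a\to\infty$.

*The remainder.* By (5) and (7), the term $j=*$, including its factor $\delta$, has absolute value at least

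$$\tfrac12\,\delta\,e^{-a^2}(2pt)^{-p-m}\ge2\delta(2pt)^{-3p}.$$

The remainder has at most $nc$ terms. Each involves a shift of size at most $\delta2^{p+m+2}$ and a second derivative of size at most $a^2e^{a^2}$. Thus $|E_{i,w}|\le\delta^2e^{O(p)}$, which is $o\big(\delta(2pt)^{-3p}\big)$ by the choice of $\delta$.

Consequently, (9) exceeds $Z_g$ for the winner of each of the $k$ slots and is less than $Z_g$ for every other segment of the group. Radar returns exactly those $k$ winners. After $G$ steps, the decoder knows $\hat w$. If a selection ever has a different form, the decoder may continue arbitrarily.

**The last query.** At step $G+1$, the decoder issues

$$q=\sqrt{1-\gamma^2}\,R\hat w-\gamma Ru.$$

This vector has norm $R$. The segments filled with $Ru$ have mass $e^{-\gamma B}$, and those filled with $-Ru$ have mass $e^{\gamma B}$. By (8), the probe segments have mass $1+o(1)$.

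For every key $x$ and every $j\ne *$, items 1 and 4 give $f_q(\omega_j)f_x(\omega_j)\le e^{O(\sqrt L)}$. Item 5 and (4) then give

$$f_q(\omega_*)f_x(\omega_*)\ge n^{1+\eta-o(1)}.$$

The feature $\omega_*$ therefore dominates, and uniformly in $l$,

$$\hat A_l(q)=(1+o(1))\,\frac{f_q(\omega_*)}n\cdot\frac1c\sum_{x\in S_l}f_x(\omega_*).$$

By item 4, the last average is:

- at least $\exp(1.4R\sqrt L-B/2)$ for a segment filled with $Ru$;
- at most $(1+o(1))\exp(R\sqrt L)$ for a probe segment;
- at most $1$ for a segment filled with $-Ru$.

Radar selects the $k$ segments filled with $Ru$, which are the segments of smallest mass. ∎

## C The proof of Theorem 2

An algorithm with input $\Omega$ is $(\varepsilon',\delta')$-*private* if replacing one feature increases the probability of any output event from $P$ to at most $e^{\varepsilon'}P+\delta'$. We use two published facts, stated as Theorems 2.6 and 2.7 in Hassidim et al. (2020).

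- **Composition.** For $\varepsilon_0,\delta'\in(0,1]$, an adaptive composition of $N$ algorithms that are $(\varepsilon_0,0)$-private is $\big(\varepsilon_0\sqrt{2N\log(1/\delta')}+2N\varepsilon_0^2,\ \delta'\big)$-private.
- **Generalization.** Let $\varepsilon'<1/3$, $\delta'<\varepsilon'/4$ and $n\ge\varepsilon'^{-2}\log(2\varepsilon'/\delta')$. Suppose an $(\varepsilon',\delta')$-private algorithm outputs a predicate from $n$ independent, identically distributed samples. Its empirical and population means differ by at least $10\varepsilon'$ with probability less than $\delta'/\varepsilon'$.

Condition on the decoder's randomness. Let $\ell=\log(nt)$ and $\varepsilon_1=\varepsilon/4$. Let $U$ be the least multiple of $\varepsilon_1$ that is at least $e^{10R\sqrt\ell}$. Put

$$\varepsilon'=\frac{\varepsilon_1}{10U},\qquad\delta'=(nt)^{-10}.$$

For $\|v\|\le2R$, the Gaussian tail bound gives $\Pr(f_v>U)\le(nt)^{-12}$.

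**A surrogate run.** Run the same decoder with the same features and Gumbel variables, but use the scores

$$\tilde A_l(q)=\max\Big\{\frac{A_l(q)}2,\ \frac1{nc}\sum_{x\in S_l}e^{q^\top x}\sum_j\min\big(f_{q+x}(\omega_j),U\big)\Big\}.$$

Replacing one feature changes $\log\tilde A_l(q)$ by at most $2U/n$.

Gumbel top-$k$ selection has the same law as $k$ successive draws without replacement, with probabilities proportional to $\tilde A_l^{1/\tau}$. Each draw is therefore $(\varepsilon_0,0)$-private with $\varepsilon_0=4U/(n\tau)$. All surrogate queries are determined by $kT$ such draws.

By composition, the surrogate queries are $(\varepsilon',\delta')$-private, and the conditions of the generalization bound hold, provided that

$$n\ge\sqrt{kT}\,e^{C_0\sqrt\ell}$$

for a suitable $C_0=C_0(B,\varepsilon)$. This follows from the hypothesis when $C$ and $t$ are large. For $n\le t$, use $\ell\le2\log t$. For $n>t$, use $kT\le2t<2n$ and $\ell\le2\log n$.

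**Truncation is never active.** Fix a surrogate query $q_i$, a key $x$ and an index $j$. Compare with the run in which $\omega_j$ is replaced by an independent copy. The queries of that run are independent of $\omega_j$. Privacy therefore gives

$$\Pr\big(f_{q_i+x}(\omega_j)>U\big)\le e^{\varepsilon'}(nt)^{-12}+\delta'.$$

There are $n(T+1)t$ triples $(j,i,x)$. With probability $1-O(1/t)$, no term is truncated.

**The surrogate scores are accurate.** Apply the generalization bound to the predicates

$$\mathbf 1\{f_{q_i+x}(\omega)\ge s\varepsilon_1\},\qquad s=1,\dots,U/\varepsilon_1,$$

for every step $i$ and key $x$. Since $U=(nt)^{o(1)}$, the total failure probability is $O(1/t)$.

The sum of these predicates over $s$, multiplied by $\varepsilon_1$, is within $\varepsilon_1$ of $\min(f_{q_i+x},U)$. With Lemma 6, we obtain

$$\Big|\frac1n\sum_j\min\big(f_{q_i+x}(\omega_j),U\big)-1\Big|\le2\varepsilon_1+10U\varepsilon'+\frac{e^{4B}}U\le\varepsilon.$$

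Since $\varepsilon<1/2$, the floor $A_l/2$ is not active either.

**The two runs agree.** On these events, $\tilde A_l=\hat A_l$ at every surrogate query. By induction on the step, the actual and surrogate runs coincide. The actual run is thus $\varepsilon$-accurate.

Finally, the run uses at most $c(T+1)\le3t$ Gumbel variables. With probability $1-O(1/t)$, all have absolute value at most $3\log t$. The noise then changes any difference of log-scores by at most $6\tau\log t=\varepsilon$. Together with $\varepsilon$-accuracy, this gives the stated guarantee on the selected segments. ∎
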